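# SPARSE PROXIMAL MAPPINGS OVER SYMMETRIC SETS: THE EXACT SCOPE OF THE OPTIMALITY HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a smooth function plus an $\ell_0$ penalty over a symmetric convex set. Beck and Hallak proved that three coordinate-wise tests imply $L$-stationarity if the set has the second order monotonicity (SOM) property, which they verified for eight sets. We determine exactly when this implication holds: it is equivalent to SOM, and both are equivalent to an inequality on the support function. The resulting class is closed under intersections and Minkowski sums, and contains all $\ell_p$ and Orlicz balls, capped simplices and signed permutahedra. For the remaining sets we show that $O(\varepsilon^{-1}\log(1+\varepsilon n))$ tests imply stationarity up to a relative error $\varepsilon$ in the penalty, and that this order is optimal. Finally, we prove that the sparse proximal mapping requires $n$ projections in general, and $\Theta(\log n)$ under SOM.

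## 1. Introduction.

Problems involving the $\ell_0$-norm are hard in general, so algorithms for them are often compared through the necessary optimality conditions they attain. For sparsity constraints, a hierarchy of such conditions was developed in [2] and extended to symmetric sets in [3]. Sparse projections onto the simplex were computed in [9], and later work on sparse symmetric sets includes convexification [8] and penalty decomposition [10].

This paper concerns the penalized problem

$$\text{(P)}\qquad \min\{F(x)\equiv f(x)+\lambda\|x\|_0 : x\in B\},$$

where $B\subseteq\mathbb R^n$ is closed, convex and symmetric. Hierarchies for penalized problems are known for block separable sets [5] and for regularized least squares [6]. Proximal mappings of scale invariant symmetric penalties are studied in [7].

The closest work, whose framework we adopt, is that of Beck and Hallak [4]. They compute the proximal mapping associated with (P) using $n$ projections. Under the SOM property they reduce this number to $O(\log n)$, and prove that partial coordinate-wise (CW) optimality implies $L$-stationarity [4, Theorem 4.16]. They verify SOM from explicit projection formulas for $\mathbb R^n$, $\mathbb R^n_+$, the nonnegative box, the $\ell_1,\ell_2,\ell_\infty$-balls, the simplex and the full simplex. We are not aware of a later characterization of SOM or of a hierarchy that dispenses with it. We strengthen these results in three ways.

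- **The exact class.** The hierarchy holds if and only if the support function of $B$ is concave along sorted truncations. Otherwise it fails even when the Lipschitz constant is multiplied by an arbitrary constant (Theorem 4.4). The criterion needs no projection formula and yields the families in Table 1.
- **A hierarchy without SOM.** Tests at geometrically spaced sparsity levels give approximate stationarity over every simple symmetric set, and tests at all levels give exact stationarity (Theorem 4.8).
- **Matching lower bounds.** This number of tests, and the cost of both prox algorithms of [4], are of optimal order (Theorems 5.1 and 5.2).

**Paper layout.** Section 2 collects preliminaries. Section 3 characterizes SOM and derives its calculus. Section 4 treats optimality conditions, and Section 5 treats methods and their complexity. Specific sets are examined in Appendix A.

**Notation.** We write $[k]=\{1,\dots,k\}$, $I_1(x)=\{i:x_i\ne0\}$, and $\|\cdot\|$ for the Euclidean norm. The all-ones vector is $e$, the indicator vector of $T\subseteq[n]$ is $e_T$, and $\odot$ is the component-wise product. The positive part of $y$ is $y_+$, and $|y|_{[i]}$ is its $i$th largest absolute value. The set $\mathbb R^n_\downarrow$ consists of the vectors with nonincreasing components, of any sign. The support function of $B$ is $h_B$, and $B(T)=\{u\in B:I_1(u)\subseteq T\}$. With $g_B=\delta_B+\|\cdot\|_0$, the *sparse prox vectors* are the elements of

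$$\operatorname{prox}_{\alpha g_B}(z)=\operatorname*{argmin}_{u\in B}\{\alpha\|u\|_0+\tfrac12\|u-z\|^2\}.$$

## 2. Mathematical Preliminaries.

### 2.1. Symmetric Sets.

**Definition 2.1** (simple symmetric sets [4]). *A nonempty, closed, convex, permutation invariant set $B$ is **simple symmetric** if it lies in $\mathbb R^n_+$ (the nonnegative case) or is invariant under sign changes (the absolutely symmetric case). We put $p_B(z)=z$ in the first case and $p_B(z)=|z|$ in the second.*

Throughout, $B$ is simple symmetric and $\ell_B=\min\{\|u\|_0:u\in B\}$. Thus $B(T)\neq\emptyset$ exactly when $|T|\ge\ell_B$. In [4] only $\ell_B\in\{0,1\}$ occurs, but sets such as the capped simplex require larger values.

### 2.2. Two Value Sequences.

For $\ell_B\le k\le n$, let $B^k=B([k])\cap\mathbb R^n_+$ and

$$s_k(y)=\sup_{u\in B^k}\langle y,u\rangle\in(-\infty,\infty],\qquad G_k(y)=\max_{u\in B^k}\{\langle y,u\rangle-\tfrac12\|u\|^2\}.$$

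A superscript identifies the set when needed. Both quantities depend only on $y_1,\dots,y_k$, and are nondecreasing in $k$ and in each $y_i$. An absolutely symmetric $B$ is closed under setting components to zero. In that case

$$G_k(y)=G_k(y_+),\qquad s_k(y)=h_B(y_+\odot e_{[k]}).\tag{2.1}$$

**Lemma 2.2.** *Let $\ell_B\le k\le n$.*

*(a) ([3, Theorem 4.4]) If $\hat z$ is the nonincreasing rearrangement of $p_B(z)$, then*
$$\min\{\tfrac12\|u-z\|^2:u\in B,\ \|u\|_0\le k\}=\tfrac12\|z\|^2-G_k(\hat z).$$
*The minimum is attained in $B(T)$ whenever $T$ indexes $k$ largest components of $p_B(z)$.*

*(b) $G_k(ty)/t\to s_k(y)$ as $t\to\infty$. If $s_k(y)<\infty$, the maximizer $u_t$ defining $G_k(ty)$ satisfies $\|u_t\|^2=o(t)$.*

*Proof.* Part (a) is the rearrangement inequality applied to $\langle z,u\rangle$. For (b), every $u\in B^k$ satisfies
$$\langle y,u\rangle-\frac{\|u\|^2}{2t}\le \frac{G_k(ty)}t\le s_k(y)-\frac{\|u_t\|^2}{2t}.$$
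Let $t\to\infty$ and take the supremum over $u$. □

The SOM property of [4] requires the minimum in (a) to be convex in $k$ for every $z$. By (2.1), it can be stated as follows.

**Definition 2.3** (SOM). *$B$ has the **SOM property** if $k\mapsto G_k(y)$ is concave on $\{\ell_B,\dots,n\}$ for every $y\in\mathbb R^n_\downarrow$.*

We also need a continuity property. If simple symmetric sets $B_1\supseteq B_2\supseteq\cdots$ have intersection $B$, then

$$G_k^{B_m}(y)\to G_k^B(y)\qquad(k\ge\ell_B).\tag{2.2}$$

Indeed, the values on the left are at least $G_k^B(y)$. Hence the maximizers are bounded, and their cluster points lie in $B^k$.

## 3. Characterizing Second Order Monotonicity.

### 3.1. The Concave Truncation Property.

**Definition 3.1** (concave truncation). *$B$ has the **concave truncation (CT) property** if*
$$s_{k-1}(y)+s_{k+1}(y)\le 2s_k(y)\quad\text{for all }y\in\mathbb R^n_\downarrow,\ \ell_B<k<n.\tag{3.1}$$

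For a norm ball, CT says that the dual norm of the $k$ largest components of a vector is concave in $k$. The following lemma passes from linear to quadratic objectives. Proving it for two sets at once also settles intersections, with no constraint qualification.

**Lemma 3.2.** *If $A$ and $D$ are simple symmetric sets with the CT property and $B=A\cap D\ne\emptyset$, then $B$ has the SOM property.*

*Proof.* Fix $z\in\mathbb R^n_\downarrow$ and $\ell_B<k<n$. We must show that $G^B_{k-1}(z)+G^B_{k+1}(z)\le2G^B_k(z)$. Raising $z_{k+1}$ to $z_k$ does not decrease $G^B_{k+1}(z)$ and leaves the other two terms unchanged, so assume $z_{k+1}=z_k$. For $\rho>0$ define

$$\omega_i(a,b)=\tfrac12z_i(a+b)-\tfrac14(a^2+b^2)-\tfrac\rho2(a-b)^2,\qquad H_j=\max_{u\in A^j,\ v\in D^j}\sum_{i\le j}\omega_i(u_i,v_i).$$

Let $(u,v)$ be the maximizer for $j=k$, which is unique by strong concavity. Sorting both vectors preserves feasibility and norms, and does not decrease $\langle z,u\rangle$, $\langle z,v\rangle$ or $\langle u,v\rangle$. Hence $u,v\in\mathbb R^n_\downarrow$.

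For $i\le k$, let $(y_i,w_i)=\nabla\omega_i(u_i,v_i)$, that is,

$$y_i=\tfrac12(z_i-u_i)-\rho(u_i-v_i),\qquad w_i=\tfrac12(z_i-v_i)+\rho(u_i-v_i).$$

For $i>k$, let $(y_i,w_i)=(y_k,w_k)$. First order optimality gives

$$\langle y,u\rangle=s_k^A(y),\qquad\langle w,v\rangle=s_k^D(w).\tag{3.2}$$

We claim that $y,w\in\mathbb R^n_\downarrow$. Let $i<k$. If $u_i>u_{i+1}$, exchanging these components and using (3.2) gives $y_i\ge y_{i+1}$. If $u_i=u_{i+1}$, then
$$y_i-y_{i+1}=\tfrac12(z_i-z_{i+1})+\rho(v_i-v_{i+1})\ge0.$$
The argument for $w$ is symmetric.

For $i\le k$, the tangent plane at $(u_i,v_i)$ gives a constant $c_i$ with $\omega_i(a,b)\le c_i+y_ia+w_ib$ for all $a,b$. Since $\omega_{k+1}=\omega_k$, this also holds for $i=k+1$ with $c_{k+1}=c_k$. Therefore

$$H_j\le s_j^A(y)+s_j^D(w)+\sum_{i\le j}c_i\qquad(j=k-1,k,k+1),$$

with equality for $j=k$ by (3.2). Applying (3.1) to $A$ and $D$ yields $H_{k-1}+H_{k+1}\le2H_k$. Restricting to pairs of equal vectors shows that $H_j\ge G^B_j(z)$. Thus

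$$G^B_{k-1}(z)+G^B_{k+1}(z)\le 2H_k.$$

Let $\rho\to\infty$. Because $H_k\ge G_k^B(z)$, the maximizers $(u,v)$ and the numbers $\rho\|u-v\|^2$ remain bounded. Every cluster point therefore has the form $(\bar u,\bar u)$ with $\bar u\in B^k$, and so $H_k\to G_k^B(z)$. □

**Theorem 3.3** (SOM ⇔ CT). *A simple symmetric set has the SOM property if and only if it has the CT property.*

*Proof.* If CT holds, apply Lemma 3.2 with $A=D=B$. If SOM holds, divide $G_{k-1}(ty)+G_{k+1}(ty)\le2G_k(ty)$ by $t$ and use Lemma 2.2(b). □

### 3.2. Calculus Rules.

**Theorem 3.4** (operations preserving SOM). *The SOM property is preserved by positive scaling, by the Minkowski sum of two sets of the same symmetry type, and by arbitrary nonempty intersections.*

*Proof.* Scaling $B$ scales $s_k$, so it preserves (3.1).

The sum of two closed subsets of $\mathbb R^n_+$ is closed. An absolutely symmetric closed convex set is either compact or equal to $\mathbb R^n$. Hence $A+D$ is simple symmetric in both cases. Moreover, $s_k^{A+D}=s_k^A+s_k^D$ for $k\ge\ell_{A+D}=\max\{\ell_A,\ell_D\}$. This follows from $(A+D)^k=A^k+D^k$ in the nonnegative case and from (2.1) in the other. Thus sums preserve (3.1).

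Finite intersections are covered by Lemma 3.2 and Theorem 3.3. Any intersection of closed subsets of $\mathbb R^n$ is the intersection of a countable subfamily, so (2.2) gives the general case. □

Table 1 lists the sets treated in Appendix A. All sets are assumed nonempty, $\varphi:[0,\infty)\to\mathbb R$ is convex and continuous, and $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$. Intersections of sets from the first two rows include all eight sets of [4].

**Table 1.** *The SOM property for several families.*

| Set | Examples, allowing intersections | SOM | Theorem |
|---|---|---|---|
| $\{u\ge0:\sum_i\varphi(u_i)\le c\}$ | capped simplex, entropy constraints | yes | A.1 |
| $\{u:\sum_i\varphi(\lvert u_i\rvert)\le c\}$, $\varphi$ nondecreasing | $\ell_p$ ($p\ge1$), Orlicz and elastic net balls | yes | A.1 |
| $h_B(y)=(\sum_i w_i\lvert y\rvert_{[i]}^q)^{1/q}$, $q\ge 1$ | signed permutahedra, $k$-support norm balls | yes | A.2 |
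| $\{u:\sum_i w_i\lvert u\rvert_{[i]}\le1\}$ | sorted $\ell_1$ balls | iff $w_2=\dots=w_n$ | A.3 |

## 4. Optimality Conditions.

### 4.1. Preliminaries.

**Assumption 4.1.** *$\lambda>0$, the gradient of $f:\mathbb R^n\to\mathbb R$ is Lipschitz with constant $L_f>0$, and $f$ attains its minimum on each nonempty $B(T)$. One minimizer $v(T)$ is fixed for each such $T$.*

Let $x\in B$ and $k=\|x\|_0$. Put $T_L(x)=x-\frac1L\nabla f(x)$ and
$$Q_L(u)=\langle\nabla f(x),u-x\rangle+\tfrac L2\|u-x\|^2.$$
By the descent lemma, $f(u)\le f(x)+Q_L(u)$ for $L\ge L_f$. The point $x$ is *$L$-stationary* if $x\in\operatorname{prox}_{\frac\lambda Lg_B}(T_L(x))$, or equivalently if

$$Q_L(u)+\lambda(\|u\|_0-k)\ge0\quad\text{for all }u\in B.\tag{4.1}$$

The point $x$ is *support optimal* if it minimizes $f$ over $B(I_1(x))$. It *passes the test* $T$ if $B(T)=\emptyset$ or $F(x)\le F(v(T))$.

To choose the tests, let $\xi=p_B(x)$ and $\gamma=p_B(-\nabla f(x))$. Let the permutation $\pi$ first list $I_1(x)$ by nonincreasing $\xi_i$, with ties ordered by nonincreasing $\gamma_i$, and then list the other indices by nonincreasing $\gamma_i$. Remaining ties are broken by any fixed rule. The *level $j$ test*, for $0\le j\le n$, is $S_j=\{\pi(1),\dots,\pi(j)\}$. The *swap test*, for $0<k<n$, is $S_{k-1}\cup\{\pi(k+1)\}$. Tests outside these ranges are omitted.

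**Definition 4.2** (partial CW optimality [4]). *A support optimal point is **partial CW optimal** if it passes the swap test and the tests of levels $k-1$ and $k+1$.*

The use of a swap to order $T_L(x)$ in the next lemma comes from [3, 4]. We include a proof to make clear that SOM is not involved.

**Lemma 4.3.** *Let $x$ be support optimal, $L>0$, $z=T_L(x)$, and $q_j=\min\{Q_L(u):u\in B,\ \|u\|_0\le j\}$ for $\ell_B\le j\le n$.*

*(a) $p_B(z)_{\pi(1)}\ge\dots\ge p_B(z)_{\pi(k)}$.*

*(b) If $L\ge L_f$ and $x$ passes the swap test, then $q_j=L(G_k(\hat z)-G_j(\hat z))$. If $x$ also passes the level $j$ test, then $q_j\ge\lambda(k-j)$.*

*Proof.* Support optimality gives

$$\langle\nabla f(x),u-x\rangle\ge0\quad\text{for all }u\in B(S_k).\tag{4.2}$$

In the absolutely symmetric case, changing one sign of $x$ in (4.2) gives $x_i\nabla_if(x)\le0$. So there is a sign vector $\eta$ with $x=\eta\odot\xi$ and $-\nabla f(x)=\eta\odot\gamma$. In the nonnegative case this holds with $\eta=e$. In both cases $p_B(z)=\xi+\gamma/L$.

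Exchange components $i$ and $j$ of $\xi$ and multiply by $\eta$. The resulting vector $u\in B$ satisfies

$$\langle\nabla f(x),u-x\rangle=(\xi_i-\xi_j)(\gamma_i-\gamma_j),\qquad\|u-x\|^2=2(\xi_i-\xi_j)^2.\tag{4.3}$$

(a) For $i,j\in S_k$, (4.2) and (4.3) show that $\xi_i>\xi_j$ implies $\gamma_i\ge\gamma_j$. Hence both $\xi$ and $\gamma$ are nonincreasing along $\pi(1),\dots,\pi(k)$.

(b) Suppose $0<k<n$, and take $i=\pi(k)$ and $j=\pi(k+1)$ in (4.3). The minimizer $v$ of the swap test has $\|v\|_0\le k$, so $f(x)\le f(v)\le f(u)$. Consequently
$$0\le Q_L(u)=\xi_i(\gamma_i-\gamma_j)+L\xi_i^2,$$
that is, $p_B(z)_i\ge p_B(z)_j$. Together with (a), this shows that $\pi$ sorts $p_B(z)$. For $k\in\{0,n\}$ the same conclusion needs no swap.

Now $Q_L(u)=\frac L2\|u-z\|^2-\frac L2\|x-z\|^2$. By Lemma 2.2(a), $q_j+LG_j(\hat z)$ is independent of $j$, and $q_j$ is attained in $B(S_j)$. By (4.2), $q_k=0$, which proves the formula. If the level $j$ test is passed, then
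$$f(x)+\lambda k\le f(v(S_j))+\lambda j\le f(x)+q_j+\lambda j.\qquad\square$$

### 4.2. The Exact Scope of the Hierarchy.

The implication (ii)⇒(iii) below is [4, Theorem 4.16], here for arbitrary $\ell_B$. The characterization (i) and the converse implications are new.

**Theorem 4.4** (characterization of the hierarchy). *For a simple symmetric set $B$, the following are equivalent.*

*(i) $B$ has the CT property.*

*(ii) $B$ has the SOM property.*

*(iii) For all $f$ and $\lambda$ satisfying Assumption 4.1, every partial CW optimal point is $L$-stationary for all $L\ge L_f$.*

*(iv) There is $C\ge1$ such that, for all $\lambda>0$ and all $f=\frac12\|\cdot-z\|^2$ with $z\in\mathbb R^n$, every partial CW optimal point is $C$-stationary.*

*Proof.* Theorem 3.3 gives (i)⇔(ii), and (iii)⇒(iv) is immediate.

(ii)⇒(iii). By Lemma 4.3(b), the sequence $q_j+\lambda(j-k)$ is convex, vanishes at $k$, and is nonnegative at the neighbors of $k$ in $\{\ell_B,\dots,n\}$. It is therefore nonnegative everywhere, which gives (4.1).

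(iv)⇒(i). Suppose that (3.1) fails for some $y$ and $k$, and let $C\ge1$. We construct a partial CW optimal point that is not $C$-stationary. By (2.1) we may assume $p_B(y)=y$. Write $s_j=s_j(y)$. Then $s_k<\infty$ and
$$0\le d_-\equiv s_k-s_{k-1}<d_+\equiv s_{k+1}-s_k\le\infty.$$

*Step 1: two unequal local maxima.* For $a\in(d_-,d_+)$, let $\psi_j=s_j-aj$, so that $\psi_{k\pm1}>\psi_k$. Let $M_-$ and $M_+$ be the maxima of $\psi$ on $J_-=\{\ell_B,\dots,k\}$ and $J_+=\{k,\dots,n\}$. As functions of $a$, the difference $M_--\psi_k$ is finite and strictly increasing, while $M_+-\psi_k$ is nonincreasing. We can thus fix $a$ with $M_-\ne M_+$. If $d_-=0$, we take $a$ so small that
$$M_--\psi_k\le an<d_+-a\le M_+-\psi_k.$$

Let $M<\infty$ be the smaller maximum and $J$ the corresponding index set. Note that $J=J_+$ forces $d_->0$. Since the other maximum is larger, there is $w\in B$ with
$$\langle y,w\rangle-a\|w\|_0>M.\tag{4.4}$$

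*Step 2: the point.* Take $f=\frac12\|\cdot-ty\|^2$ and $\lambda=at$. By Lemma 2.2(b), $\psi_j^t\equiv G_j(ty)/t-aj\to\psi_j$. Let $m$ maximize $\psi^t$ over $J$, and let $x$ be the maximizer defining $G_m(ty)$. For large $t$ we have $m\ne k$, and also $G_k(ty)>G_{k-1}(ty)$ if $J=J_+$.

If $\|x\|_0<m$, then $m-1\in J$ and $G_{m-1}(ty)=G_m(ty)$, contradicting the choice of $m$. Hence $I_1(x)=[m]$. By Lemma 2.2(a), $x$ is support optimal and

$$F(x)=\tfrac12\|ty\|^2-t\psi^t_m\le F(u)\quad\text{for all }u\in B\text{ with }\|u\|_0\in J.\tag{4.5}$$

*Step 3: the three tests.* Let $v$ be the minimizer of one of the tests in Definition 4.2. If $J=J_-$, then $\|v\|_0\le m+1\le k$. Suppose that $J=J_+$. The test set contains $S_{m-1}$, which indexes $m-1$ largest components of $ty$ by Lemma 4.3(a) with $L=1$. Since $m-1\ge k$,
$$f(v)\le\tfrac12\|ty\|^2-G_{m-1}(ty)<\tfrac12\|ty\|^2-G_{k-1}(ty),$$
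so $\|v\|_0\ge k$. In both cases $\|v\|_0\in J$, and $x$ is partial CW optimal by (4.5).

*Step 4: failure of stationarity.* For this $f$,
$$Q_C(w)+\lambda(\|w\|_0-m)=F(w)-F(x)+\tfrac{C-1}2\|w-x\|^2.$$
All $s_j$ with $j\in J$ are finite, so $\|x\|^2=o(t)$ by Lemma 2.2(b). After division by $t$, the right-hand side tends to $M-\langle y,w\rangle+a\|w\|_0$, which is negative by (4.4). Thus (4.1) fails for large $t$. □

**Remark 4.5.** The proof of (iii) applies the descent lemma only to vectors supported in $S_{k+1}$. For $k=\|x\|_0<n$, one may therefore replace $L_f$ by a Lipschitz constant for the gradient of the restriction of $f$ to these $k+1$ coordinates.

**Example 4.6.** Let $B=\{u\in\mathbb R^3:|u_i|+|u_j|\le2\text{ for }i\ne j\}$, $f=\frac12\|\cdot-te\|^2$ with $t\ge2$, and $\lambda=2$. The minimizers of $f$ on $B([j])$, $j=0,\dots,3$, are $0$, $(2,0,0)$, $(1,1,0)$ and $e$. At these points $F-f(0)$ equals $0$, $4-2t$, $5-2t$ and $7.5-3t$. Hence $x=(2,0,0)$ is partial CW optimal. However, $Q_L(e)+2\lambda=2-t+\frac32L$. So $x$ is not $L$-stationary for any $L<\frac23(t-2)$, although $L_f=1$.

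### 4.3. A Hierarchy for Every Simple Symmetric Set.

Fix $\varepsilon\in[0,\frac12]$. We call $x\in B$ *$(L,\varepsilon)$-stationary* if, with $k=\|x\|_0$,

$$Q_L(u)+\lambda(\|u\|_0-k)\ge-\varepsilon\lambda\,\big|\|u\|_0-k\big|\quad\text{for all }u\in B.\tag{4.6}$$

In words, the proximal model cannot be improved when an increase in cardinality is priced at $(1+\varepsilon)\lambda$ and a decrease at $(1-\varepsilon)\lambda$. For $\varepsilon=0$ this is $L$-stationarity. Define

$$r_0=0,\quad r_{i+1}=\lfloor(1+\varepsilon)r_i\rfloor+1,\qquad N(n,\varepsilon)=\frac{\ln(1+\varepsilon n)}{\varepsilon},\quad N(n,0)=n.$$

**Definition 4.7** ($\varepsilon$-CW optimality). *A support optimal point is **$\varepsilon$-CW optimal** if it passes the swap test and the tests of levels $k-r_i$ and $\min\{k+r_i,n\}$ for all $i\ge1$.*

Every optimal solution of (P) is $\varepsilon$-CW optimal. Since $r_1=1$, every $\varepsilon$-CW optimal point is partial CW optimal.

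**Theorem 4.8** ($\varepsilon$-CW optimality ⇒ $(L,\varepsilon)$-stationarity). *Over any simple symmetric set, an $\varepsilon$-CW optimal point is $(L,\varepsilon)$-stationary for all $L\ge L_f$. The condition involves at most $5N(n,\varepsilon)+2$ tests.*

*Proof.* We use Lemma 4.3(b) and the fact that $q_j$ is nonincreasing. Let $d\ge1$.

If $k+d\le n$, take the least $i$ with $r_i\ge d$. Then $r_i\le(1+\varepsilon)(d-1)+1\le(1+\varepsilon)d$, so
$$q_{k+d}\ge q_{\min\{k+r_i,n\}}\ge-\lambda r_i\ge-(1+\varepsilon)\lambda d.$$
If $k-d\ge\ell_B$, take the largest $i$ with $r_i\le d$. Then $d\le r_{i+1}-1\le(1+\varepsilon)r_i$, so
$$q_{k-d}\ge q_{k-r_i}\ge\lambda r_i\ge(1-\varepsilon)\lambda d.$$
Together with $q_k=0$, these inequalities give (4.6).

There are at most $2R+2$ tests, where $R$ is the largest index with $r_R\le n$. For $\varepsilon=0$ we have $R=n$. For $\varepsilon>0$, the bound $r_{i+1}-r_i\ge\frac12(1+\varepsilon r_i)$ gives $1+\varepsilon n\ge(1+\varepsilon/2)^R$. Since $\ln(1+\varepsilon/2)\ge\frac25\varepsilon$, we obtain $R\le\frac52N(n,\varepsilon)$. □

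## 5. Methods and Their Complexity.

### 5.1. Attaining the Conditions.

By Lemma 2.2(a), a sparse prox vector is obtained by minimizing $\alpha j-G_j(\hat z)$ over $j$. Algorithm 1 of [4] does so with at most $n$ projections. Algorithm 2 of [4] uses bisection and $O(\log n)$ projections. By Theorem 3.3, bisection on $\{\ell_B,\dots,n\}$ is valid for every CT set.

An $\varepsilon$-CW optimal point is found by running the CowS method of [4] with the tests of Definition 4.7. Start from any $v(T)$, and whenever the current point fails a test $T'$, move to $v(T')$. All iterates are support optimal, $F$ strictly decreases, and there are finitely many index sets. The method therefore stops, and Theorem 4.8 applies to its output.

### 5.2. Lower Bounds.

We allow algorithms to access $B$ only through the following oracle. Given $T\subseteq[n]$ and any strongly convex $\Phi:\mathbb R^n\to\mathbb R$, it returns the minimizer of $\Phi$ over $B(T)$. A projection is one call, and so is a test when $f$ is strongly convex.

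For $C\ge1$, a *$(C,\varepsilon)$-verifier* is an algorithm that, given $f$, $\lambda$ and $x\in B$, accepts if $x$ is optimal and rejects if $x$ is not $(CL_f,\varepsilon)$-stationary. For strongly convex $f$, Theorem 4.8 provides a verifier with $O(N(n,\varepsilon))$ calls.

**Theorem 5.1** (general sets). *Consider deterministic algorithms that are correct for every absolutely symmetric compact convex set in $\mathbb R^n$. In the worst case:*

*(a) a $(C,\varepsilon)$-verifier makes at least $N(n,\varepsilon)/4$ calls, and at least $n$ if $\varepsilon=0$, even when $f=\frac12\|\cdot-z\|^2$;*

*(b) an algorithm computing a sparse prox vector makes at least $n$ calls.*

*Randomized algorithms with error probability at most $1/3$ need at least a third of these numbers in expectation.*

*Proof.* Let $D$ be the sum of the unit $\ell_\infty$-ball and the $\ell_1$-ball of radius $n$, so that $h_D(y)=\|y\|_1+n\|y\|_\infty$. For $0\le d<n$, put
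$$j=n-d,\qquad b_d=\varepsilon d+\tfrac12,\qquad w_d=\frac{n+j+b_d}{j}\,e_{[j]}.$$
Let $D_d$ be the convex hull of $D$ and all signed permutations of $w_d$. Take $f=\frac12\|\cdot-te\|^2$, $\lambda=t\ge2$ and $x=2e\in D$.

*The correct outputs differ.* If $u\in D$ has $d$ zero components, then $\langle e,u\rangle\le h_D(e_{I_1(u)})\le2n-d$ and $\|u-x\|^2\ge4d$. Hence
$$F(u)-F(x)=(t-2)(2n-\langle e,u\rangle)+\tfrac12\|u-x\|^2-td\ge0,$$
and $x$ is optimal over $D$. On the other hand,
$$Q_C(w_d)-td+\varepsilon td=-\tfrac t2-2(d-b_d)+\tfrac C2\|w_d-x\|^2.$$
Fix $t$ so large that this is negative for all $d$. Then $x$ is not $(C,\varepsilon)$-stationary over any $D_d$. For (b), take $\varepsilon=0$ and $C=1$, which gives $F(w_d)<F(x)$. The set $\operatorname{prox}_{tg_B}(te)$ is then contained in $D$ when $B=D$, and disjoint from $D$ when $B=D_d$.

*What one call reveals.* Let $u$ be the answer to $(T,\Phi)$ for $B=D$. There is $-y'\in\partial\Phi(u)$ such that $u$ maximizes $\langle y',\cdot\rangle$ over $D(T)$. Put $y=y'\odot e_T$. For any absolutely symmetric compact convex $A$, the maximum of $\langle y',\cdot\rangle$ over $A(T)$ is $h_A(y)$. Thus the answer for $D_d$ is also $u$, unless $h_{D_d}(y)>h_D(y)$.

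Suppose the latter holds. Normalize $\|y\|_\infty=1$ and let $Y_j=\sum_{i\le j}|y|_{[i]}$. The inequality becomes
$$(n+b_d)\,Y_j/j>n+Y_n-Y_j.$$
Since $Y_j\le j$, it implies $Y_n<j+b_d$. It also implies $Y_n\ge Y_j>jn/(n+b_d)\ge j-b_d$. Therefore
$$n-Y_n\in(d-b_d,\ d+b_d).\tag{5.1}$$
The number $n-Y_n$ does not depend on $d$.

*Counting.* Let $d_1=0$ and $d_{i+1}=\lceil((1+\varepsilon)d_i+1)/(1-\varepsilon)\rceil$, and let $K$ be the number of terms below $n$. The corresponding intervals (5.1) are disjoint. Each call in the run on $D$ therefore excludes at most one of $D_{d_1},\dots,D_{d_K}$. A correct deterministic algorithm must exclude all of them. A randomized one must exclude each with probability at least $1/3$.

For $\varepsilon=0$ we have $K=n$. Otherwise $d_{i+1}\le(1+4\varepsilon)d_i+3$, so $1+\varepsilon n\le1+\varepsilon d_{K+1}\le(1+4\varepsilon)^K$. This gives $K\ge N(n,\varepsilon)/4$. □

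The next proof uses a resisting oracle in the sense of Nemirovski and Yudin [11]. Theorem 3.4 ensures that the sets it produces have the SOM property.

**Theorem 5.2** (SOM sets). *Let $n\ge9$. A deterministic algorithm that computes a sparse prox vector over every absolutely symmetric SOM set makes more than $\frac12\log_2n-3$ calls in the worst case.*

*Proof.* Let $m=\lfloor\sqrt n\rfloor$ and $I=\{n-m,\dots,n\}$. Let $\chi$ be the affine function that agrees with $\sqrt{\cdot}$ at the endpoints of $I$, and let $\beta>0$ be its slope. Call $\psi:I\to\mathbb R$ *admissible* if it is concave, vanishes at the endpoints, and satisfies $\psi(j)<\sqrt j-\chi(j)$ at the other points.

Put $\theta=\chi+\psi$ on $I$ and $\theta(j)=\sqrt j$ for $0\le j\le n-m$. Then $\theta$ is concave and increasing. The set
$$B_\psi=\{u:\|u\|\le1,\ \langle a,u\rangle\le\theta(\|a\|_0)\text{ for all }a\in\{0,\pm1\}^n\}$$
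is the intersection of a ball and a signed permutahedron. It has the SOM property by Theorems A.1, A.2 and 3.4.

The vector $\frac{\theta(j)}je_{[j]}$ is feasible, so $s_j(e)=\theta(j)$. If $\psi$ has a unique maximizer $j^*$, then $j^*$ is also the unique maximizer of $\theta(j)-\beta j$. By Lemma 2.2, for large $t$ every vector in $\operatorname{prox}_{\beta t\,g_{B_\psi}}(te)$ has exactly $j^*$ nonzeros.

*One call reveals at most one value of $\psi$.* The linear interpolation error bound gives
$$1-\frac{\chi(j)}{\sqrt j}\le\frac{m^2}{32(n-m)^2}<\frac1{8n}\qquad(j\in I).$$
For $j=\|a\|_0\in I$, every point of the cap $K_a=\{u:\|u\|\le1,\ \langle a,u\rangle\ge\chi(j)\}$ is thus at distance less than $1/(2\sqrt n)$ from $a/\sqrt j$. Distinct centers differ by at least $1/\sqrt n$ in some component, so the caps are disjoint.

Given $(T,\Phi)$, let $u^0$ minimize $\Phi$ over the vectors of the unit ball supported in $T$. If $u^0$ lies in no cap, it is the answer. If $u^0\in K_a$, add the single constraint $\langle a,u\rangle\le\theta(\|a\|_0)$. The new minimizer either equals $u^0$ or makes this constraint active. It thus lies in $K_a$, satisfies all the other constraints, and is the answer. So the answer depends on $\psi$ only through $\psi(\|a\|_0)$, where $a$ is determined by the query.

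*The resisting oracle.* Start with $\psi=0$. Maintain an admissible $\psi$ whose maximizers form an interval $[l,r]$, such that no value in $(l,r)$ has been used. When a call needs $\psi(j)$ with $l<j<r$, choose the longer of $[l+1,j]$ and $[j,r-1]$. Before answering, add to $\psi$ a small positive multiple of the trapezoidal function that equals one on the chosen interval and vanishes outside $(l,r)$.

Admissibility is preserved, because $\psi$ is strictly concave at $l$ and $r$ unless they are endpoints of $I$. Earlier answers remain valid, the chosen interval becomes $[l,r]$, and $r-l+2$ retains at least half its value.

After at most $\frac12\log_2n-3$ calls we have $r-l+2\ge8$. One further perturbation can make either of two interior points the unique maximizer, so the output is wrong for one of the two sets. If the multiples are chosen by a fixed rule, only finitely many $\psi$ can arise. Hence $t$ can be fixed in advance. □

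## Appendix A. Deciding the SOM Property for Specific Sets.

### A.1. Separable constraints.

**Theorem A.1.** *Let $\varphi:[0,\infty)\to\mathbb R$ be convex and continuous. If $B=\{u\ge0:\sum_i\varphi(u_i)\le c\}$ is nonempty, it has the SOM property. If $\varphi$ is also nondecreasing, so does $\{u:\sum_i\varphi(|u_i|)\le c\}$.*

*Proof.* Both sets have the same $G_k$, so it suffices to treat $B$. Let $B_\delta$ be the set with $c+\delta$ in place of $c$, where $\delta>0$. For $k\ge\ell_B$, Slater's condition holds in the problem defining $G_k^{B_\delta}$. Lagrangian duality gives

$$G_k^{B_\delta}(y)=\inf_{\mu\ge0}\Big\{\mu\big(c+\delta-(n-k)\varphi(0)\big)+\sum_{i\le k}m_\mu(y_i)\Big\},$$

where $m_\mu(t)=\max_{a\ge0}\{ta-\frac12a^2-\mu\varphi(a)\}$ is nondecreasing in $t$. For $y\in\mathbb R^n_\downarrow$, each expression in braces is concave in $k$, and hence so is the infimum. Let $\delta\downarrow0$ and use (2.2). □

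The capped simplex $\{u:0\le u\le be,\ e^Tu=c\}$ is the intersection of three such sets, with $\varphi(a)=a$, $\varphi(a)=-a$ and $\varphi(a)=(a-b)_+$.

### A.2. Balls described by their dual norm.

In the remaining results, $w_1\ge\dots\ge w_n\ge0$, $w_1>0$ and $W_j=\sum_{i\le j}w_i$. By (2.1), it suffices to check (3.1) for nonnegative $y\in\mathbb R^n_\downarrow$.

**Theorem A.2.** *An absolutely symmetric compact convex set $B$ has the SOM property in each of the following cases:*

*(a) $h_B(y)=(\sum_iw_i|y|_{[i]}^q)^{1/q}$ with $q\ge1$;*

*(b) $h_B$ is a submodular norm [12], that is, $h_B(a\vee b)+h_B(a\wedge b)\le h_B(a)+h_B(b)$ for all $a,b\ge0$.*

*Proof.* (a) The sequence $s_k(y)=(\sum_{i\le k}w_iy_i^q)^{1/q}$ is an increasing concave function of a concave sequence.

(b) Take $a=y\odot e_{[k]}$ and $b=y\odot e_{[k-1]\cup\{k+1\}}$. Then $h_B(b)\le h_B(a)=s_k(y)$, and submodularity gives (3.1). □

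In (a), $q=1$ gives the signed permutahedron $\{u:\sum_{i\le j}|u|_{[i]}\le W_j\text{ for all }j\}$. Taking $q=2$ and $w=e_{[k]}$ gives the ball of the $k$-support norm [1].

### A.3. Sorted $\ell_1$ balls.

**Theorem A.3.** *The set $B=\{u:\sum_iw_i|u|_{[i]}\le1\}$ has the SOM property if and only if $w_2=\dots=w_n$.*

*Proof.* The sorted points of $B^k$ are the convex combinations of $0$ and the vectors $e_{[j]}/W_j$ with $j\le k$. Hence $s_k(y)=\max_{0\le j\le k}\tau_j$, where $\tau_0=0$ and $\tau_j=(y_1+\dots+y_j)/W_j$.

If $w_k>w_{k+1}$ for some $2\le k<n$, take $y=(w_1,\dots,w_k,w_k,\dots,w_k)$. Then $s_{k-1}(y)=s_k(y)=1<s_{k+1}(y)$, so (3.1) fails.

Conversely, let $w_2=\dots=w_n=b$ and $\Delta_j=\tau_j-\tau_{j-1}$. For $j\ge2$ we have $W_j\Delta_j=y_j-b\tau_{j-1}$. Thus $\Delta_2\le y_1/w_1=\Delta_1$, and for $2\le j<n$,
$$W_{j+1}\Delta_{j+1}\le y_j-b\tau_j=W_{j-1}\Delta_j.$$
The increments $\Delta_j$ are therefore nonincreasing while positive, and once nonpositive they remain so. Consequently $s_k(y)=\sum_{j\le k}(\Delta_j)_+$ is concave in $k$, and Theorem 3.3 applies. □
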